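# Few-Commodity Inequalities and the Integrality Gap of the Clique Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known facets of the Clique Pricing Problem were derived from one or two commodities at a time. We determine how far this approach can go. For $n$ toll arcs and $m$ commodities with arbitrary demands and costs, we consider the bound given by all valid inequalities, in the original variables, that involve at most $r$ commodities. For fixed $n$ and $2\le r\le n$, its worst-case ratio to the optimal revenue is $\Theta\big((\log^*\cdots\log^* m)^{n-r+1}\big)$, where $\log^*$ is applied $r-1$ times. The ratio is bounded independently of $m$ if and only if $r\ge n+1$, and its supremum is $2^{n-O(\log n)}$ for every such $r$. Explicit inequalities achieve the upper bounds. For $r=2$ and instances without ties, those of Heilporn, Labbé, Marcotte and Savard suffice.

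**Keywords.** Network pricing, product pricing, mixed-integer programming, valid inequalities, integrality gap.

## 1 Introduction

An operator who sets tolls must anticipate the routes that users will select in response. Labbé et al. [13] modelled this situation as a bilevel program. When a toll is attached to each entry-exit pair of a highway, every commodity uses at most one toll arc, and one obtains the Clique Pricing Problem. The same model is known as maximum utility product pricing (Shioda et al. [15]) and as unit-demand envy-free pricing with unlimited supply (Guruswami et al. [9]). Its exact solution relies on mixed integer formulations, whose linear relaxations have been compared by Fernandes et al. [8] and, for general networks, by Bui et al. [5].

Heilporn et al. strengthened such a formulation by studying first the single-commodity polyhedron [12] and then the two-commodity polyhedron [11]. They expected facets of the latter to give deep cuts for any number of commodities, and in their highway experiments average gaps of 12–19% did fall below 4%. This raises three questions. What do two-commodity inequalities guarantee? What would be gained by moving on to three, four or more commodities? Does some fixed number of commodities suffice?

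In the present paper, we answer these questions in the worst case over all demands and commodity-specific costs. Let the number $n\ge 2$ of toll arcs be fixed, and let the number $m$ of commodities grow. Single-commodity inequalities leave a ratio $\Theta(m)$ between the linear bound and the optimal revenue. Two-commodity inequalities reduce it to $\Theta((\log^*m)^{n-1})$, which grows very slowly but is unbounded, even with two toll arcs. Each further commodity adds one application of $\log^*$ and lowers the exponent by one, until the ratio becomes bounded at $n+1$ commodities. From then on progress essentially stops: no fixed number of commodities brings the ratio below $2^{n-O(\log n)}$.

The lower bounds apply to all valid inequalities in the original variables, whether known or not. They are unconditional, and differ in nature from the inapproximability results of Briest et al. [4] and Chalermsook et al. [6], which require $n$ to grow. Cutting planes with restricted support have been analysed for other classes of integer programs by Dey et al. [7].

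The structure of the paper is the following. Section 2 recalls the formulation, states the two main theorems and relates them to work on randomized pricing. Section 3 introduces two families of valid inequalities, and Section 4 bounds the gap that they leave. Section 5 constructs the worst-case instances.

## 2 Mathematical formulation and main results

Let $\mathcal A$ be a set of $n$ toll arcs and $\mathcal K$ a set of $m$ commodities. Commodity $k$ has demand $\eta^k>0$. It travels either on a toll-free path of cost $u^k$, or through one arc $a$ at cost $c_a^k+t_a$, where $t_a$ is the toll. Replacing $c_a^k$ by $\min\{c_a^k,u^k\}$ does not alter the optimal revenue, so we assume that the reservation prices $M_a^k=u^k-c_a^k$ are nonnegative. With $N_a=\max_k M_a^k$, the formulation of [11] reads

$$\mathcal{CP}:\qquad \max\ \sum_{k\in\mathcal K}\sum_{a\in\mathcal A}\eta^kp_a^k$$

subject to, for all $k\in\mathcal K$ and $a\in\mathcal A$:

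$$\sum_{b\in\mathcal A}x_b^k\le 1 \tag{1}$$

$$\sum_{b\in\mathcal A}(M_b^kx_b^k-p_b^k)\ge M_a^k-t_a \tag{2}$$

$$0\le p_a^k\le M_a^kx_a^k \tag{3}$$

$$0\le t_a-p_a^k\le N_a(1-x_a^k) \tag{4}$$

$$x_a^k\in\{0,1\}. \tag{5}$$

A feasible solution consists of tolls $0\le t_a\le N_a$ and a *best response* for each commodity. This is an option of maximum utility, where arc $a$ has utility $M_a^k-t_a$ and the toll-free path has utility zero. The variable $p_a^k=t_ax_a^k$ is the payment of $k$ on arc $a$. We write

$$x^k(U)=\sum_{a\in U}x_a^k,\qquad p^k=\sum_{a\in\mathcal A}p_a^k,\qquad T^k=\max_{a\in\mathcal A}M_a^k,$$

and we discard commodities with $T^k=0$. Let $Z_{opt}$ be the optimal revenue. The tolls $t_a=\min\{z,N_a\}$ collect $z$ from every commodity with $T^k\ge z$. Hence the uniform pricing revenue (see [9]) satisfies

$$Z_{unif}:=\max_{z>0}\ z\sum_{k:\,T^k\ge z}\eta^k\ \le\ Z_{opt}. \tag{6}$$

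An *$r$-commodity inequality* is a linear inequality, valid for $\mathcal{CP}$, that involves only the tolls and the variables $p_a^k,x_a^k$ of at most $r$ commodities. Let $Z_r$ be the value of the linear relaxation of $\mathcal{CP}$ after all $r$-commodity inequalities have been appended. We study

$$\Gamma_r(n,m)=\sup\ Z_r/Z_{opt},$$

where the supremum ranges over instances with $n$ toll arcs and at most $m$ commodities.

Set $\tau_0=1$ and $\tau_{d+1}=2^{\tau_d}$, and let $\log^*y$ be the least $d\ge1$ such that $\tau_d\ge y$. Let $\Phi_r(m)$ be the result of applying $\log^*$ to $m$ exactly $r-1$ times. Except where we let $n$ vary explicitly, constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $n$.

**THEOREM 1** *Fix $n\ge1$. As $m\to\infty$, one has $\Gamma_1(n,m)=\Theta(m)$ and*

$$\Gamma_r(n,m)=\Theta\big(\Phi_r(m)^{\,n-r+1}\big)\qquad\text{for } 2\le r\le n.$$

**THEOREM 2** *For all $n\ge1$ and $r\ge n+1$,*

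$$\frac1{n+1}\binom{n+1}{\lceil n/2\rceil}\ \le\ \sup_m\Gamma_r(n,m)\ \le\ 3.15\,(2^n-1).$$

Note that the two bounds of Theorem 2 do not depend on $r$, and that their quotient grows only as $n^{3/2}$.

A fractional solution can be read as a menu of lotteries, one per commodity, which links our question to mechanism design. Briest et al. [3] and Hart and Nisan [10] showed that lotteries can earn arbitrarily more than deterministic prices. We borrow their device of placing customers on geometric scales and comparing each customer with the poorer ones. Ben Moshe et al. [2] showed, for an additive buyer, that the gap becomes finite for mechanisms that are monotonic on the whole type space.

Closest to our work, Assadi et al. [1] proved that the gap is finite when an additive buyer may purchase $n$ lotteries, and that it can be exponential when far fewer purchases are allowed. The idea of letting one poorer customer answer for each coordinate, which we use in Proposition 1, appears in their analysis. These papers impose conditions on the buyer's incentives or on the mechanism. They do not consider the local convex hulls that define $Z_r$, and we know of no earlier determination of $\Gamma_r$.

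## 3 Valid inequalities

For each commodity $k$, order the arcs by nonincreasing reservation price, breaking ties arbitrarily. Let $\mathcal A_i^k$ be the set of the first $i$ arcs. Let $g_i^k\ge0$ be the difference between the $i$th and $(i+1)$st reservation prices, the $(n+1)$st being zero. Then

$$M_a^k=\sum_{i:\,a\in\mathcal A_i^k}g_i^k,\qquad \sum_{i=1}^n g_i^k=T^k.$$

The index $0$ denotes a fictitious commodity whose variables are all zero.

**PROPOSITION 1** *(Nested inequalities) For any $k\in\mathcal K$, $J\subseteq\mathcal K\setminus\{k\}$ and $j_1,\dots,j_n\in J\cup\{0\}$, the inequality*

$$p^k\le\sum_{i=1}^ng_i^k\big(x^k(\mathcal A_i^k)-x^{j_i}(\mathcal A_i^k)\big)+\sum_{j\in J}p^j \tag{7}$$

*is valid for $\mathcal{CP}$.*

**Proof** In a feasible solution, let $I$ be the set of indices $i$ such that $j_i$ uses an arc of $\mathcal A_i^k$. The utility of $k$ equals $\sum_ig_i^kx^k(\mathcal A_i^k)-p^k$, so (7) states that this utility is at least $\sum_{i\in I}g_i^k-\sum_{j\in J}p^j$. This is clear if $I$ is empty. Otherwise, let $i^*=\min I$ and let $b\in\mathcal A^k_{i^*}$ be the arc used by $j_{i^*}$. The utility of $k$ is at least $M_b^k-t_b$. Since $M_b^k\ge\sum_{i\ge i^*}g_i^k$ and $t_b=p^{j_{i^*}}$, the result follows. □

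**PROPOSITION 2** *(Level inequalities) If $T^j<g_i^k$, the inequality*

$$x^k(\mathcal A_i^k)\ge x^j(\mathcal A_i^k)-p^j/g_i^k \tag{8}$$

*is valid for $\mathcal{CP}$.*

**Proof** If $j$ uses an arc $b\in\mathcal A_i^k$, then $t_b\le T^j<g_i^k$. Commodity $k$ strictly prefers $b$ to every option outside $\mathcal A_i^k$, so $x^k(\mathcal A_i^k)=1$. If $j$ uses no such arc, the right-hand side is nonpositive. □

Note that (8) remains valid without its last term; monotonicity inequalities of that kind occur in discrete choice theory (Pakes and Porter [14]). We keep the weaker form because it follows from known cuts. In our notation, the SSP inequality (21) of [11] with $\mathcal S=\emptyset$ is

$$\sum_a(M_a^kx_a^k-p_a^k)\ge\sum_a(M_a^kx_a^j-p_a^j). \tag{9}$$

Say that an instance has *no ties* if, for all $j\ne k$, the $n$ numbers $M_a^k-M_a^j$ are distinct. In that case, the SPUB inequality (24) of [11] states that, whenever $M_a^j\le M_a^k$,

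$$p_a^k-p_a^j\le M_a^k\big(x^k(U)-x^j(U)\big),\qquad U=\{b:M_b^k-M_b^j\ge M_a^k-M_a^j\}. \tag{10}$$

**LEMMA 1** *On an instance without ties, the linear relaxation of $\mathcal{CP}$ together with (9) and (10) implies all inequalities (8), and all inequalities (7) with $|J|\le1$.*

**Proof** Inequality (9) is (7) with $J=\{j\}$ and all $j_i=j$. Replacing some $j_i$ by $0$ only weakens it, and the case $J=\emptyset$ follows from (3).

Now let $T^j<g_i^k$, and let $\mu$ be the $(i+1)$st reservation price of $k$. The difference $M_b^k-M_b^j$ exceeds $\mu$ for $b\in\mathcal A_i^k$, and is at most $\mu$ for the other arcs. If $a$ minimizes this difference over $\mathcal A_i^k$, then $U=\mathcal A_i^k$ in (10), and $M_a^k\ge g_i^k>M_a^j$. Hence $x^k(U)-x^j(U)\ge-p_a^j/M_a^k\ge-p^j/g_i^k$. □

## 4 Assessing the valid inequalities

Throughout this section, we fix a point of the linear relaxation of $\mathcal{CP}$ and denote its objective value by $Z$. For $U\subseteq\mathcal A$ and $z\ge0$, define

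$$\psi_U(z)=\max\Big(\{0\}\cup\{x^j(U)-p^j/z:\ j\in\mathcal K,\ T^j<z\}\Big).$$

The function $\psi_U$ is nondecreasing, takes values in $[0,1]$, and vanishes at $0$. By definition,

$$x^k(U)\le\psi_U(\lambda T^k)+\frac{p^k}{\lambda T^k}\qquad\text{for all }\lambda>1. \tag{11}$$

If the point satisfies the level inequalities, we also have

$$x^k(\mathcal A_i^k)\ge\psi_{\mathcal A_i^k}(g_i^k). \tag{12}$$

We will charge payments to the increments of these functions, by means of the following lemma.

**LEMMA 2** *Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing. For finitely many weights $w_k\ge0$ and intervals $[\alpha_k,\beta_k]\subset[0,\infty)$,*

$$\sum_kw_k\big(\psi(\beta_k)-\psi(\alpha_k)\big)\le\sup_{z\ge0}\sum_{k:\,\alpha_k\le z\le\beta_k}w_k.$$

**Proof** The left-hand side is the integral, over $\theta\in(0,1]$, of the total weight of those $k$ with $\psi(\alpha_k)<\theta\le\psi(\beta_k)$. For each such $k$, the number $\inf\{z:\psi(z)\ge\theta\}$ lies in $[\alpha_k,\beta_k]$. □

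We first allow each set $\mathcal A_i^k$ its own commodity $j_i$.

**PROPOSITION 3** *If the point satisfies all nested inequalities with $|J|\le n$, then $Z\le3.15\,(2^n-1)Z_{unif}$.*

**Proof** For given $k$, choose $j_i$ that attains the maximum in $\psi_{\mathcal A_i^k}(g_i^k)$, with $j_i=0$ if this maximum is zero. Let $J$ be the set of nonzero $j_i$. As $\sum_{j\in J}p^j\le\sum_ip^{j_i}$, inequality (7) gives

$$p^k\le\sum_ig_i^k\big(x^k(\mathcal A_i^k)-\psi_{\mathcal A_i^k}(g_i^k)\big). \tag{13}$$

By (11) with $\lambda=3$,

$$\tfrac23\,p^k\le\sum_ig_i^k\big(\psi_{\mathcal A_i^k}(3T^k)-\psi_{\mathcal A_i^k}(g_i^k)\big).$$

Multiply by $\eta^k$, sum over $k$, and collect the terms with the same set $\mathcal A_i^k=U$. Each commodity contributes at most one term to each $U$. By Lemma 2, the total for $U$ is at most the supremum over $z>0$ of

$$\sum_{k:\,T^k\ge z/3}\eta^k\min\{T^k,z\}=\frac z3\sum_{k:\,T^k\ge z/3}\eta^k+\int_{z/3}^z\ \sum_{k:\,T^k\ge y}\eta^k\,dy.$$

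By (6), this is at most $(1+\ln3)Z_{unif}$. There are $2^n-1$ nonempty sets $U$, and $\frac32(1+\ln3)<3.15$. □

Note that the proof uses only (13), which can be separated in time polynomial in both $n$ and $m$, since each $j_i$ is selected independently.

When $r\le n$, one commodity of $J$ must answer for several indices $i$. We will select it so that its relative gaps $g_i^j/T^j$ resemble those of $k$ on these indices. Resemblance up to one exponentiation turns out to be sufficient, which is the source of the iterated logarithm.

**PROPOSITION 4** *Let $2\le r\le n$ and $q=n-r+1$. If the point satisfies the level inequalities and all nested inequalities with $|J|\le r-1$, then $Z=O(\Phi_r(m)^q)\,Z_{unif}$.*

**Proof** Since $\eta^kp^k\le\eta^kT^k\le Z_{unif}$, we may assume that $m\ge n$. Put $\rho_k=p^k/T^k$ and $\delta_i^k=g_i^k/T^k$, so that $\sum_i\delta_i^k=1$.

*(i) Reduction to separated scales.* For each integer $s$, consider the commodities with $2^s\le T^k<2^{s+1}$. If there are any, select one that maximizes $\rho_k$. By (6), they contribute at most $2\rho_kZ_{unif}$ to $Z$, where $k$ is the selected one.

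Partition the selected commodities according to $s\bmod3$ and to their ordering of the arcs. There are at most $3\cdot n!$ classes, so it suffices to prove that $\sum_k\rho_k=O(\Phi_r(m)^q)$ within one class. Number its commodities $1,2,\dots$ so that $T^{k+1}\ge4T^k$. They share the same sets $\mathcal A_i^k=U_i$, and we write $\psi_i$ for $\psi_{U_i}$.

*(ii) Groups and patterns.* Call an index $i$ *negligible* for $k$ if $\delta_i^k<1/m$. Otherwise, its *depth* is the integer $d\ge0$ such that

$$\tau_d^2\le1/\delta_i^k<\tau_{d+1}^2.$$

All depths are at most $\log^*m$. Since some $\delta_i^k$ is at least $1/n$, some index has depth at most $\log^*n$.

For each $k$, we partition the nonnegligible indices into at most $r-1$ groups. Repeat the following step $r-2$ times, or until no index remains. Let $\bar d$ be the largest remaining depth, and remove, as one group, all remaining indices whose depth $d$ satisfies

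$$d=\bar d\qquad\text{or}\qquad\tau_d\ge(\bar d+1)^n.$$

The indices left at the end, if any, form the *final* group.

The *pattern* of a group is its set of indices together with their depths. The *weight* of a pattern is $\tau_d^{-2}$, where $d$ is its least depth. Thus $\delta_i^k$ is at most the weight of the pattern of the group that contains $i$. Let $S$ be the total weight of the distinct patterns that occur in the class. We claim that

$$S=O(\Phi_r(m)^q). \tag{14}$$

Consider first the nonfinal groups with a given index set and a given least depth $d$. Either all their depths equal $d$, or their largest depth $\bar d$ satisfies $(\bar d+1)^n\le\tau_d$. This leaves at most $1+\tau_d$ patterns. Hence nonfinal patterns have total weight at most $2^n\sum_d(1+\tau_d)\tau_d^{-2}=O(1)$.

Consider now a final group. Each of the $r-2$ preceding steps removed at least one index, so the group has at most $q+1$ indices. The deepest indices are removed first, so the group contains an index of depth at most $\log^*n$. After a step with largest depth $\bar d$, every remaining depth $d$ satisfies $\tau_d<(\bar d+1)^n$, and therefore $d\le\log^*\bar d+O(1)$. After $r-2$ steps, all depths are at most $\Phi_r(m)+O(1)$. There are thus $O(\Phi_r(m)^q)$ final patterns, each of weight at most one. This proves (14).

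*(iii) Choice of the inequality.* For each group of $k$, take the last commodity before $k$ that has a group with the same pattern, or $0$ if there is none. Let $j(k,i)$ be this commodity for every index $i$ of the group, and set $j(k,i)=0$ for negligible indices. At most $r-1$ commodities are used, so (7) applies with $j_i=j(k,i)$.

Divide this inequality by $T^k$, and apply (11) with $\lambda=2$ to $k$ and (12) to $j(k,i)$. With the convention $g_i^0=0$, we obtain

$$\rho_k\le\frac nm+\frac{\rho_k}2+\sum_{j<k}4^{j-k}\rho_j+\sum_i\delta_i^k\big(\psi_i(2T^k)-\psi_i(g_i^{j(k,i)})\big).$$

Here and below, only nonnegligible pairs $(k,i)$ are summed; the term $n/m$ accounts for the others. Summing over $k$ and using Lemma 2 yields

$$\frac16\sum_k\rho_k\le n+\sum_{i=1}^n\ \sup_{z\ge0}\ \sum_{k:\ g_i^{j(k,i)}\le z\le2T^k}\delta_i^k. \tag{15}$$

*(iv) Bounding the inner sum.* Fix $i$ and $z$. Consider a term $k$ of the inner sum, and put $j=j(k,i)$.

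If $j=0$ or $2T^j<z$, then $k$ is the first commodity with its pattern such that $z\le2T^k$. There is at most one such term per pattern, so these terms add up to at most $S$.

Otherwise $g_i^j\le z\le2T^j$. Let $j_0$ be the first commodity with $z\le2T^{j_0}$, and put $e=j-j_0\ge0$. Then $1/\delta_i^j\ge T^j/z\ge4^e/2$. Index $i$ has the same depth $d$ for $j$ and for $k$, and $1/\delta_i^j<\tau_{d+1}^2=4^{\tau_d}$. As $\tau_d$ and $e$ are integers, it follows that $\tau_d\ge e$. Hence

$$\delta_i^k\le\tau_d^{-2}\le\max\{1,e\}^{-2}.$$

Moreover, $j$ determines $k$, which is the next commodity having the pattern of the group of $j$ that contains $i$. These terms therefore add up to at most $1+\sum_{e\ge1}e^{-2}<3$.

By (15), $\sum_k\rho_k\le6n(S+4)$, and the result follows from (14). □

Combining Proposition 4 for $r=2$ with Lemma 1 gives a guarantee for the cuts of [11].

**COROLLARY 1** *Fix $n\ge2$. On instances without ties, the linear relaxation of $\mathcal{CP}$ with the SSP and SPUB inequalities has value $O((\log^*m)^{n-1})\,Z_{opt}$.*

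Note that the bounds of this section compare $Z$ with a uniform toll. They therefore also hold for the variant $\mathcal{CP}^*$ of [11], whose triangle and monotonicity constraints are satisfied by uniform tolls.

## 5 Worst-case instances

### 5.1 Locally realizable points

Call a vector $(\mathbf p,\mathbf x)$ *$r$-realizable* if the following holds for every set $R$ of at most $r$ commodities. There is a finitely supported probability distribution over nonnegative toll vectors and best responses, under which the expected payments and flows of each $k\in R$ are $p_a^k$ and $x_a^k$.

The distribution may depend on $R$, and no condition is placed on its expected tolls. The next lemma shows that these can be made to agree.

**LEMMA 3** *If $(\mathbf p,\mathbf x)$ is $r$-realizable in an instance with $m$ commodities, then*

$$\Gamma_r(n,m+n)\ge\sum_k\eta^kp^k\big/Z_{opt}.$$

**Proof** Fix one distribution for each $R$. Let $Q$ exceed all reservation prices and all tolls used in these distributions, and let $0<\epsilon<1$. For each arc $a$, add a commodity with reservation price $Q/\epsilon$ on $a$ and $0$ elsewhere. In the new instance, $N_a=Q/\epsilon$, and using arc $a$ is always a best response for the commodity added for $a$. Choose the added demands so small that the optimal revenue is at most $(1+\epsilon)Z_{opt}$.

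Consider the point with $t_a=Q$ for all $a$, with values $(1-\epsilon)(\mathbf p,\mathbf x)$ for the original commodities, and in which each added commodity uses its arc and pays $Q$.

Let $R$ be a set of at most $r$ commodities of the new instance. With probability $1-\epsilon$, draw from the distribution associated with the original commodities of $R$, and let $\bar t_a$ be its expected tolls. With probability $\epsilon$, use the tolls

$$t'_a=\frac{Q-(1-\epsilon)\bar t_a}{\epsilon}\in[Q,Q/\epsilon],$$

at which no original commodity uses a toll arc. In both cases, let the added commodities use their arcs, and give any remaining commodity a best response.

This is a distribution over feasible solutions. Its mean agrees with our point on the tolls and on all variables of $R$. Hence the point satisfies every $r$-commodity inequality, and the new instance has $Z_r\ge(1-\epsilon)\sum_k\eta^kp^k$. Let $\epsilon\to0$. □

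In all our instances, the commodities are distinct positive integers $k$, with $T^k=B^k$ and $\eta^k=B^{-k}$ for some $B\ge2$. The revenue collected at any one toll value $z$ is then at most

$$z\sum_{k:\,B^k\ge z}B^{-k}\le\frac B{B-1}. \tag{16}$$

### 5.2 Inequalities with at most $n$ commodities

We superpose $n$ single-arc pricing problems, called *channels*. A commodity can be made to pay more by raising, in any one channel, the tolls that lie in a window just below its threshold. Another commodity may notice this change and thereby obstruct the channel. The instance is arranged so that $r-1$ commodities never obstruct all channels.

Fix $2\le r\le n$ and put $q=n-r+1$. Let $L$ be a power of two such that $W=L^q\ge4nr$, and define

$$f(0)=0,\qquad f(h+1)=f(h)+W\,4^{f(h)}.$$

We define integers $H_1<\dots<H_n$ and powers of two $D_1<\dots<D_r$ as follows:

- $D_1=W$, and $H_\ell=(\ell-1)L$ for $1\le\ell\le q+1$;
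- $D_{i+1}$ is the least power of two that is at least $f(H_{q+i}+1)$, for $1\le i\le r-1$;
- $H_{q+i}=H_{q+i-1}+D_i$ for $2\le i\le r-1$.

The $D_i$ do increase, since $D_2\ge f(2)>W$ and $D_{i+1}>H_{q+i}\ge D_i$ for $i\ge2$. The set of commodities is

$$\mathcal K=\{k:\ D_r\le k<2D_r,\ \ \lfloor k/D_i\rfloor\text{ is even for }1\le i\le r-1\}.$$

The parity conditions fix $r-1$ distinct binary digits, so $|\mathcal K|=D_r/2^{r-1}$. They also imply that, for $j,k\in\mathcal K$ and $i\le r-1$,

$$0<k-j<D_i\quad\Longrightarrow\quad j\bmod D_i<k\bmod D_i. \tag{17}$$

Let $\sigma_1(k),\dots,\sigma_q(k)$ be the base-$L$ digits of $k\bmod W$. The *height* of $k$ in channel $\ell\in\{1,\dots,n\}$ is

$$h_\ell(k)=\begin{cases}0&\ell=1,\\ H_\ell-\sigma_{\ell-1}(k)&2\le\ell\le q+1,\\ H_\ell-(k\bmod D_i)&\ell=q+i,\ \ 2\le i\le r-1.\end{cases}$$

Thus $H_{\ell-1}<h_\ell(k)\le H_\ell$ for $\ell\ge2$. The *threshold* and the *window* of $k$ in channel $\ell$ are

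$$e_\ell(k)=k-f(h_\ell(k)),\qquad I_\ell(k)=\{e\in\mathbb Z:\ k-f(h_\ell(k)+1)<e\le e_\ell(k)\}.$$

We have $k=e_1(k)>\dots>e_n(k)$ and $I_\ell(k)\subseteq\{1,\dots,2D_r\}$. By the definition of $f$,

$$|I_\ell(k)|\cdot4^{e_\ell(k)}=W\,4^k. \tag{18}$$

We say that $j\ne k$ *leaves channel $\ell$ open* for $k$ if either $e_\ell(j)$ is smaller than every element of $I_\ell(k)$, or $j>k$ and $e_\ell(j)\ge e_\ell(k)$. Otherwise $j$ *obstructs* the channel.

**LEMMA 4** *For every $k\in\mathcal K$ and every set $J\subseteq\mathcal K\setminus\{k\}$ with $|J|\le r-1$, some channel is left open for $k$ by all members of $J$.*

**Proof** Commodity $j$ leaves channel $\ell$ open in each of the following cases.

(a) $j<k$ and $h_\ell(j)>h_\ell(k)$. Indeed, $e_\ell(j)<k-f(h_\ell(k)+1)$.

(b) $j>k$ and $h_\ell(j)\le h_\ell(k)$. Indeed, $e_\ell(j)>e_\ell(k)$.

(c) $|j-k|\ge f(H_\ell+1)$. If $j<k$, then $e_\ell(j)\le j\le k-f(H_\ell+1)$. If $j>k$, then $e_\ell(j)\ge j-f(H_\ell)>k$.

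Consider channel $q+i$, with $2\le i\le r-1$. If $|j-k|<D_i$, then (17) shows that (a) or (b) applies. If $|j-k|\ge D_{i+1}$, then (c) applies. So this channel can only be obstructed by a commodity $j$ with $D_i\le|j-k|<D_{i+1}$.

Assume that all these $r-2$ channels are obstructed, since otherwise we are done. The ranges $[D_i,D_{i+1})$ are disjoint, so at most one member $j$ of $J$ satisfies $|j-k|<D_2$. By (c), all other members leave channels $1,\dots,q+1$ open.

If there is no such $j$, or if $j>k$, or if $|j-k|\ge D_1=f(1)$, then channel $1$ is open by (b) and (c). In the remaining case, $0<k-j<W$, so $j\bmod W<k\bmod W$ by (17). Then $\sigma_{\ell-1}(j)<\sigma_{\ell-1}(k)$ for some $2\le\ell\le q+1$, and channel $\ell$ is open by (a). □

**PROPOSITION 5** *For fixed $2\le r\le n$, one has $\Gamma_r(n,m)=\Omega(\Phi_r(m)^{n-r+1})$.*

**Proof** Let $\mathcal A=\{1,\dots,n\}$ and $\eta^k=4^{-k}$, and set

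$$M_n^k=4^k,\qquad M_a^k=4^k-4^{e_{a+1}(k)}\quad(1\le a<n).$$

These reservation prices are positive and increase with $a$. By (16), $Z_{opt}\le4n/3$.

For $1\le\ell\le n$ and $1\le e\le2D_r$, let $\mathbf t(\ell,e)$ put toll $4^e$ on arcs $\ell,\dots,n$ and toll zero on the others. The best option of $k$ that carries no toll is arc $\ell-1$, or the toll-free path if $\ell=1$; its utility is $4^k-4^{e_\ell(k)}$. Its best tolled option is arc $n$, with utility $4^k-4^e$. We therefore let $k$ use arc $n$ if $e\le e_\ell(k)$, and the former option otherwise. All payments are made on arc $n$.

The *base distribution* gives probability $\epsilon=1/(2nD_r)$ to each vector $\mathbf t(\ell,e)$. Let $\mathbf x$ be its vector of expected flows, and define

$$p_n^k=P_k:=\frac{\epsilon W4^k}{2r},\qquad p_a^k=0\quad(a<n).$$

We show that $(\mathbf p,\mathbf x)$ is $r$-realizable. Let $|R|\le r$. For each $k\in R$, use Lemma 4 to select a channel $\ell$ that is left open by $R\setminus\{k\}$. Given $\theta_k\in[0,1]$, the *move of $k$* transfers probability $\theta_k\epsilon/r$ from $\mathbf t(\ell,e)$ to $\mathbf t(\ell,e_\ell(k))$, for every $e\in I_\ell(k)$. As there are at most $r$ moves, all probabilities remain nonnegative.

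In this channel, the threshold of each $j\in R$ is either below the window or at least its largest element. Hence the move changes no expected flow in $R$. It increases the expected payment of $k$ by

$$\gamma_k=\frac{\theta_k\epsilon}r\sum_{e\in I_\ell(k)}\big(4^{e_\ell(k)}-4^e\big).$$

It increases that of each later member of $R$ by $0$ or $\gamma_k$, and does not affect earlier members. For $\theta_k=1$, identity (18) and the bound $|I_\ell(k)|\ge W\ge3$ give

$$\gamma_k\ge\frac\epsilon r\,4^{e_\ell(k)}\Big(|I_\ell(k)|-\frac43\Big)\ge\frac{\epsilon}{2r}\,4^{e_\ell(k)}|I_\ell(k)|=P_k.$$

So $\gamma_k$ can take any value in $[0,P_k]$.

We select these values in increasing order of $k$. Under the base distribution, $k$ pays at most $\frac43n\epsilon4^k\le\frac23P_k$, because $W\ge4nr$. Earlier moves add at most $\sum_{j<k}P_j\le\frac13P_k$. Some $\gamma_k\in[0,P_k]$ therefore makes the expected payment of $k$ exactly $P_k$, and later moves do not change it. This proves realizability.

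The objective value is $|\mathcal K|\,\epsilon W/(2r)=W/(2^{r+1}nr)$. Since $|\mathcal K|+n\le2D_r$, Lemma 3 yields

$$\Gamma_r(n,2D_r)\ge\frac{3L^q}{2^{r+3}n^2r}. \tag{19}$$

It remains to relate $L$ to $D_r$. For $h\ge1$ we have $f(h)\ge W\ge16$, so $f(h+1)\le2^{3f(h)}\le2^{2^{f(h)}}$. Thus $\log^*f(h)\le2h+\log^*W$. As $H_{q+1}=qL$, and $H_{q+i}=O(D_i)$ for $i\ge2$, we obtain

$$\log^*D_2=O(L),\qquad\log^*D_{i+1}=O(D_i)\quad(2\le i\le r-1).$$

A constant factor in the argument changes $\log^*$ by $O(1)$. Applying these estimates in turn gives $\Phi_r(2D_r)=O(L)$.

For large $m$, take the largest admissible $L$ such that $2D_r\le m$. The choice $2L$ violates this condition, so $\Phi_r(m)=O(L)$. The result follows from (19). □

### 5.3 Inequalities with any fixed number of commodities

In the second construction, exponentially many types of commodities all claim the revenue of the same toll changes. Any $r$ of them can justify their claims simultaneously.

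**PROPOSITION 6** *Let $n,r,L\ge1$ be integers, $s=\lceil n/2\rceil$ and $F=\binom ns$. Then*

$$\Gamma_r(n,LF+n)\ge\frac L{L+sr^2}\cdot\frac F{n-s+1}.$$

**Proof** Introduce a commodity $(U,\ell)$ for every $s$-element set $U\subseteq\mathcal A$ and every *period* $\ell\in\{1,\dots,L\}$. Number them $k=1,\dots,LF$, period after period. For some $B\ge3$, commodity $k=(U,\ell)$ has demand $B^{-k}$, and reservation price $B^k$ on $U$ and $0$ elsewhere.

A commodity that pays a positive toll pays $\min_{a\in U}t_a$, which is one of the $n-s+1$ smallest tolls. By (16),

$$Z_{opt}\le(n-s+1)\frac{B}{B-1}.$$

Fix an arc $a_U$ in each set $U$, and put $\epsilon=1/(L+sr^2)$. For $k=(U,\ell)$, define

$$x_{a_U}^k=\epsilon(r^2+\ell),\qquad x_a^k=\epsilon r^2\quad(a\in U\setminus\{a_U\}),\qquad p_{a_U}^k=\epsilon B^k,$$

all other variables being zero. The objective value is $\epsilon LF$. By Lemma 3, and letting $B\to\infty$, it suffices to show that this vector is $r$-realizable.

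Let $R$ be a nonempty set of at most $r$ commodities. Let $\mathcal U$ and $\mathcal L$ be the collections of sets and of periods that occur in $R$. For $U\in\mathcal U$, define tolls $z(U,\ell)$ in increasing order of $\ell$:

- if $\ell\notin\mathcal L$, then $z(U,\ell)=B^k$, where $k$ is the first commodity of period $\ell$;
- if $\ell\in\mathcal L$, then $z(U,\ell)=B^k-\sum_{\ell'<\ell}z(U,\ell')$, where $k=(U,\ell)$.

By induction, and since $B\ge3$, one has $B^k/2\le z(U,\ell)\le B^k$ in the second case. Hence commodity $(U,\ell)$ can afford $z(U,\ell')$ if and only if $\ell'\le\ell$.

Put $\nu=|\mathcal L|(|\mathcal U|-1)\le r^2$, and use the following toll vectors:

(i) for each $\ell\notin\mathcal L$, with probability $\epsilon$, the toll $z(U,\ell)$, which does not depend on $U$, on all arcs;

(ii) for each $\ell\in\mathcal L$ and $U\in\mathcal U$, with probability $\epsilon$, the toll $z(U,\ell)$ on $U$ and zero elsewhere;

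(iii) with probability $\epsilon(sr^2-\nu)$, zero tolls.

The probabilities add up to $\epsilon(L+sr^2)=1$.

Consider $k=(U,\ell)\in R$. Under (i), and under the vectors (ii) associated with its own set $U$, it uses $a_U$ if the period is at most $\ell$, and the toll-free path otherwise. This contributes $\epsilon\ell$ to its flow on $a_U$. Since $\ell\in\mathcal L$, its expected payment is $\epsilon\sum_{\ell'\le\ell}z(U,\ell')=\epsilon B^k$.

Under a vector (ii) associated with $U'\ne U$, it uses an arc of $U\setminus U'$ and pays nothing. Such an arc exists because $|U|=|U'|$. These vectors have total probability $\epsilon\nu\le\epsilon r^2$.

Under (iii), every arc of $U$ is a best response. We randomize the choice so that the unpaid flow on each arc of $U$ becomes exactly $\epsilon r^2$. This requires probability $\epsilon(sr^2-\nu)$, which is that of (iii). All expected flows and payments now have the prescribed values. □

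Note that Proposition 6 applies to every $r$. For $n\ge3$ and large $L$, its bound exceeds one, so no fixed number of commodities suffices to describe the convex hull of $\mathcal{CP}$, even with three toll arcs. If we fix $r$, take $L=sr^2$ and let $n$ grow, the ratio is $\Omega(m/\log^2m)$ with $n=O(\log m)$ arcs. The restriction to fixed $n$ in Theorem 1 is thus essential.

### 5.4 Proofs of the theorems

**Proof of Theorem 1** Inequalities (7) with $|J|\le r-1$ and inequalities (8) involve at most $r$ commodities when $r\ge2$. The case $2\le r\le n$ therefore follows from (6) and Propositions 4 and 5.

For $r=1$, the bound $\eta^kp^k\le Z_{unif}$ gives $\Gamma_1(n,m)\le m$. Conversely, take commodities $k=1,\dots,m-n$, with $\eta^k=2^{-k}$ and $M_a^k=2^k$ for all $a$. The vector in which every commodity uses the first arc and pays $2^k$ is $1$-realizable, while $Z_{opt}\le2n$ by (16). Lemma 3 gives $\Gamma_1(n,m)\ge(m-n)/(2n)$. □

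**Proof of Theorem 2** The upper bound follows from (6) and Proposition 3. For the lower bound, let $L\to\infty$ in Proposition 6, and use $\binom ns/(n-s+1)=\binom{n+1}s/(n+1)$. □

## 6 Conclusion

For a fixed number $n$ of toll arcs, we have determined the order of the worst-case gap left by inequalities on any given number of commodities. The step from one commodity to two accounts for almost all of the improvement in terms of $m$, and on instances without ties the SSP and SPUB inequalities already achieve it. A bounded gap requires exactly $n+1$ commodities, and any larger fixed number still leaves a gap exponential in $n$.

These are worst-case statements. Our instances have reservation prices and demands that span exponentially large ranges, and our constants are too large to predict the numerical gaps of [11]. The lower bounds also leave room for extended formulations and for inequalities that aggregate all commodities. For example, the $n$ valid inequalities $\sum_k\eta^kp_a^k\le Z_{unif}$, $a\in\mathcal A$, alone give a ratio of at most $n$. It would be interesting to study such aggregated inequalities polyhedrally, and to remove the factor of order $n^{3/2}$ that separates the bounds of Theorem 2.
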